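# Root-T inference on volatility spillovers in unrestricted high-dimensional BEKK models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a logarithmic factor, how many observations are needed to test for a volatility spillover at the parametric rate in a BEKK-GARCH model of $N$ assets with dense coefficient matrices. Although the model has order $N^2$ parameters, the answer is $N$. When $T\ge N\log^6T$, a polynomial-time procedure selects the number of BEKK components and estimates each spillover coefficient, up to a rotation of the components, at the rate $T^{-1/2}$ with a normal limit. This yields a feasible chi-square test. No sparsity is imposed, and slightly more than six moments are required. When $T/N\to0$, no test attains the parametric rate, even in the Gaussian first-order ARCH model.

## 1 Introduction

Whether turbulence in one asset is passed on to another is among the main questions put to multivariate volatility models. The BEKK model (Engle and Kroner, 1995) turns it into a hypothesis about a few entries of the coefficient matrices, and the Wald test of that hypothesis is a standard tool (Hafner and Herwartz, 2008). A link found in a small system may, however, only reflect an omitted asset. One would like to run the test in a large system while leaving all other links unrestricted.

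The distribution theory for the unrestricted model keeps $N$ fixed (Comte and Lieberman, 2003; Hafner and Preminger, 2009). So do the recent spillover tests of Gong and Jiang (2026), which also impose a Kronecker structure. Two obstacles appear when $N$ grows.

- **(O1) (size)** The model has order $N^2$ parameters and a nonconvex likelihood. Its linear vech form has order $N^4$ parameters.
- **(O2) (bias)** The model is quadratic in its coefficients, and its regressors are lagged responses. The usual expansions therefore leave terms of size $N/T$, which are negligible for inference only if $T\gg N^2$.

Work on (O1) has relied on restrictions such as sparsity (Poignard, 2018; Yao, Zou and Xing, 2024). The closest paper, and our starting point, is Chen, Lin and Zhu (2025). For sparse BEKK-ARCH models with $4+4\epsilon$ moments, $\epsilon\le1$, they fit the vech form by a truncated lasso and recover the BEKK matrices by padding and rearrangement. They require $T\gtrsim N^{1+1/\epsilon}\log N$ and assume that the padding step is stable. Their Frobenius error is $NT^{-\epsilon/(1+\epsilon)}$ up to logarithms and sparsity factors, and they give no limit distribution.

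Obstacle (O2) has been studied in linear time series regression, where Mikusheva and Sølvsten (2023) exhibit and correct the feedback bias. Lahiry and Tieplova (2026) obtain inference for dense regressions and leave dense autoregressions open. We know of no limit distribution for a coefficient of an unrestricted BEKK model with diverging $N$.

The paper makes three contributions. First, it gives root-$T$ normal limits and a feasible Wald test for spillovers when $T\ge N\log^6T$, with GARCH terms and several components per lag allowed. Second, it shows that this sample size is necessary up to the logarithm. Third, at the same sample size it selects the component numbers and attains Frobenius error $N/\sqrt T$, with the stability of padding proved rather than assumed.

We borrow the rearrangement idea from Chen, Lin and Zhu (2025), iterate averaging from Polyak and Juditsky (1992), and batch-means standard errors from Chen et al. (2020). Stochastic approximation for moment conditions appears in Chen et al. (2023), and trimmed matrix means in Fan, Wang and Zhu (2021). The lower bound adapts the mixture method used for linear regression by Cai and Guo (2017). The main new tool is Lemma B.5, which describes how a low-rank perturbation travels through the linearized BEKK equations.

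Sections 2 and 3 describe the procedure, Section 4 states the results, and Section 5 discusses them. All proofs are in the Supplementary Material.

We write $|x|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For a matrix with $N$ rows, put
$$|\Delta|_1=N^{-1}\|\Delta\|_*,\qquad|\Delta|_2=N^{-1/2}\|\Delta\|_F,\qquad\text{so that }|\Delta|_1\le|\Delta|_2\le\|\Delta\|_{\rm op}.$$
For a random array, $\|X\|_{L^s}=(E\|X\|_F^s)^{1/s}$. A linear map $\Phi$ on symmetric matrices has adjoint $\Phi^*$ and Hilbert–Schmidt norm $\|\Phi\|_{\rm HS}$. Constants $c,C>0$ and $\varrho<1$ do not depend on $N$ or $T$ and may change between lines.

## 2 Methodology

### 2.1 The BEKK model and its equivalent form

We observe $r_1,\dots,r_T\in\mathbb R^N$ from
$$r_t=\Sigma_t^{1/2}\eta_t,\qquad\Sigma_t=\Omega+\sum_{i=1}^p\sum_{k=1}^{\bar K}A_{ik}r_{t-i}r_{t-i}^\top A_{ik}^\top+\sum_{i=1}^q\sum_{k=1}^{\bar K}B_{ik}\Sigma_{t-i}B_{ik}^\top.\tag{1}$$
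The $\eta_t$ are i.i.d., independent of the past, with mean zero and identity covariance. Any predictable square root of $\Sigma_t$ is allowed. The integers $p,q,\bar K$ are fixed and known. Matrices may vanish, so we take $0\le q\le p$ and set $B_{ik}=0$ for $i>q$.

Diagonalizing $\sum_k\{\operatorname{vec}A_{ik}\operatorname{vec}^\top A_{ik}+\operatorname{vec}B_{ik}\operatorname{vec}^\top B_{ik}\}$ gives nonzero, mutually orthogonal *components* $D_{i1},\dots,D_{iK_i}$ with
$$\Psi_i(X):=\sum_k\big(A_{ik}XA_{ik}^\top+B_{ik}XB_{ik}^\top\big)=\sum_{k=1}^{K_i}D_{ik}XD_{ik}^\top.\tag{2}$$
The numbers $K_i$ are unknown. List all $K=\sum_iK_i\ge1$ components as $D=(D_1,\dots,D_K)\in\mathbb R^{N\times KN}$, and let $i(k)$ be the lag of $D_k$.

A *rotation* is an orthogonal $K\times K$ matrix $O$ that is block diagonal by lag. Replacing $D$ by $D(O\otimes I_N)$ leaves (2) unchanged. In the usual BEKK(1,1) model with linearly independent $A$ and $B$, the pair $D$ is a rotation of $(A,B)$.

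For unit vectors $u,v\in\mathbb R^N$ and $\theta=(\theta_1,\dots,\theta_K)$, let $\ell(\theta)=(u^\top\theta_kv)_{k\le K}$. Our target is $\ell(D)$. Its length is the *spillover intensity*
$$\sigma(u,v)=|\ell(D)|=\Big[\sum_{i,k}\big\{(u^\top A_{ik}v)^2+(u^\top B_{ik}v)^2\big\}\Big]^{1/2}.\tag{3}$$
For coordinate vectors, $\sigma(e_a,e_b)=0$ is the usual hypothesis that asset $b$ does not enter the variance equation of asset $a$.

To remove $\Omega$, let $r'_t$ be an independent copy of the process. In the sample it is replaced by a distant stretch of observations. Let $\mathcal F_t$ be the joint filtration, and put
$$Y_t=r_tr_t^\top-r'_tr_t'^\top,\qquad E_t=Y_t-(\Sigma_t-\Sigma_t').$$
Then $E_t$ is a martingale difference, and
$$Y_t=\sum_{k}D_kY_{t-i(k)}D_k^\top+U_t,\qquad U_t=E_t-\sum_{i,k}B_{ik}E_{t-i}B_{ik}^\top,\qquad E(U_t\mid\mathcal F_{t-q-1})=0.\tag{4}$$

Let $a(z)=\sum\|A_{ik}\|_{\rm op}^2z^i$ and $b(z)=\sum\|B_{ik}\|_{\rm op}^2z^i$. We shall assume that $b(1)$ is bounded away from one from below. Iterating (1) then gives
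$$\Sigma_t=\bar\Omega+\sum_{j\ge1}\Phi_j(r_{t-j}r_{t-j}^\top),\qquad\bar\Omega\succeq\Omega.\tag{5}$$
Each $\Phi_j$ is a finite sum of maps $X\mapsto FXF^\top$. Call the matrices $F$ its *factors* and $\sum\|F\|_{\rm op}^2$ its *weight*. The weight of $\Phi_j$ is at most the coefficient of $z^j$ in $a(z)/\{1-b(z)\}$, hence at most $C\varrho^j$.

Substituting (5) at most $q+1$ times gives
$$X_{ti}:=E(Y_{t-i}\mid\mathcal F_{t-q-1})=\sum_{j\ge1}\Pi_{ij}(Y_{t-q-j}),\qquad0\le i\le p.\tag{6}$$
Here $\Pi_{ij}$ has weight at most $C\varrho^j$ and at most $\kappa_j$ factors, where $\kappa_j$ depends only on $j,p,q,\bar K$. Let $C_0$ be a constant bounding $\sum_k\|D_k\|_{\rm op}^2$ and, for each $i$, the total weight of the maps $\Pi_{ij}$.

### 2.2 Recovering factors from the vech form

For a linear map $\Phi$ on symmetric matrices, let $\mathcal R(\Phi)$ be the symmetric $N^2\times N^2$ matrix whose $((a,b),(c,d))$ entry is $\Phi(e_be_d^\top+e_de_b^\top)_{ac}$. Direct calculation gives $\|\mathcal R(\Phi)\|_F=2\|\Phi\|_{\rm HS}$ and
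$$\mathcal R(X\mapsto FXF^\top)=\operatorname{vec}F\operatorname{vec}^\top F+\{\text{matrix of }X\mapsto FX^\top F\}.\tag{7}$$
The two terms have operator norms $\|F\|_F^2$ and $\|F\|_{\rm op}^2$. For a factor that involves a positive fraction of the assets, the second is smaller by a factor of order $N$. No optimization over paddings is then needed.

Define ${\rm Pad}(\Phi,\kappa)$ as follows. Take the $\kappa$ leading eigenpairs $(\lambda_k,x_k)$ of $\mathcal R(\Phi)$, form the matrices $\operatorname{vec}^{-1}(\max(\lambda_k,0)^{1/2}x_k)$, and cap their singular values at $C_0^{1/2}$.

### 2.3 Estimation

The first half of the sample supplies a pilot $H\approx D$ and instruments $Z_{ti}\approx X_{ti}$ that use $m$ lags. Let $w_t$ be the indicator of $\sum_{j\le m}(|r_{t-q-j}|^2+|r'_{t-q-j}|^2)\le\tau N$. Define
$$g_t(\theta)=\Big\{Y_t-\sum_k\theta_kY_{t-i(k)}\theta_k^\top\Big\}V_t,\qquad V_t=\frac{w_t}{N}\big(H_1Z_{t,i(1)}^\top,\dots,H_KZ_{t,i(K)}^\top\big).\tag{8}$$
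By (4), $Eg_t(D)=0$, whatever the pilot and the trimming level.

To fix the rotation, let $P$ be the orthogonal projection onto
$$\mathcal L=\{\theta:\langle\theta_k,H_l\rangle=\langle\theta_l,H_k\rangle\text{ whenever }i(k)=i(l)\}.$$
With $\bar g_b$ the average of $g_t$ over the $b$th batch of the second half, iterate
$$\theta^{(0)}=H,\qquad\theta^{(b)}=\theta^{(b-1)}+\gamma P\bar g_b(\theta^{(b-1)}).\tag{9}$$
The estimator is an average of these iterates.

Each batch is used only once, which is how (O2) is overcome. The quadratic term in $Eg_t$ is the product of a row error, of size about $\sqrt{N/T}$, and a scalar form in the error. The proof shows that on fresh data this form has size about $T^{-1/2}$. The remainder is thus about $\sqrt N/T$ rather than $N/T$.

## 3 Implementation Issues

### 3.1 Algorithm

Let $L=\lceil\log^{3/2}T\rceil$ and $G=\lceil\log^{1/2}T\rceil$. All blocks below are separated by gaps of length $L$. Blocks are used in pairs, one for $r$ and one for $r'$.

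Cut the first half of the sample into blocks of length $2L$. Each pair gives one window $(Y_t,\dots,Y_{t-q-L})$. Divide the windows into $G+1$ equal parts. The *trimmed mean* of $S_1S_2^\top$ is the average, over one part, of
$$S_1S_2^\top\,1\{\|S_1\|_{\rm op}\vee\|S_2\|_{\rm op}\le G\sqrt N\}.$$
For a symmetric $N^2\times N^2$ matrix $\Theta$, define $\Theta\{X\}$ linearly in $\Theta$ by $(\operatorname{vec}F\operatorname{vec}^\top F)\{X\}=FXF^\top$.

**Algorithm 1 (pilot and instruments).**

1. *Long autoregression.* For $0\le i\le p$, consider the risk $N^{-2}E\|e\|_F^2$, where $e=Y_{t-i}-\sum_{j\le L}\Theta_j\{Y_{t-q-j}\}$, on the set $\{\Theta_j\succeq0,\ \sum_j\operatorname{tr}\Theta_j\le C_0N\}$. Its gradient in $\Theta_j$ is $-2N^{-2}E(Y_{t-q-j}\otimes e)$. Starting from zero, take $G$ Frank–Wolfe steps (Jaggi, 2013) of sizes $2/(s+2)$, $s=0,1,\dots$. At each step, estimate the gradient on a new part by trimmed means with $S_1=a\otimes e/N$ and $S_2=a\otimes I_N$, for $a=r_{t-q-j}$ and $a=r'_{t-q-j}$. Call the resulting maps $\hat\Pi_{ij}$.

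2. *Components.* Form the block operators $\hat\Pi_0=(\hat\Pi_{0j})_{j\le L}$ and $\hat\Pi=(\hat\Pi_{ij})_{1\le i\le p,\,j\le L}$. Obtain $\tilde\Pi$ by raising the singular values of $\hat\Pi$ to at least $1/(2\sqrt M)$, with $M$ as in Section 4. Set $(\hat\Psi_1,\dots,\hat\Psi_p)=\hat\Pi_0\tilde\Pi^{\dagger}$, using the pseudoinverse. Let $\hat K_i$ count the eigenvalues of $\mathcal R(\hat\Psi_i)$ above $N/(2M)$. Let $H$ collect the matrices ${\rm Pad}(\hat\Psi_i,\hat K_i)$.

3. *Instruments.* For $1\le i\le p$ and $j\le m$, let $(\hat F_{ijk})_k={\rm Pad}(\hat\Pi_{ij},\kappa_j)$. Stack the matrices $N^{-1/2}Y_{t-q-j}\hat F_{ijk}^\top$ vertically into $S$. Using trimmed means $\hat E$ on the last part, set
$$(\tilde F_{ijk})_{j,k}=\hat E(N^{-1/2}Y_{t-i}S^\top)\{\hat E(SS^\top)+\lambda I\}^{-1},\qquad Z_{ti}=\sum_{j,k}\tilde F_{ijk}Y_{t-q-j}\hat F_{ijk}^\top.$$

**Algorithm 2 (estimate and standard errors).**

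1. Cut the second half into $(G+1)L$ pairs of equally long blocks. Each pair is a batch, and supplies $g_t$ at $n\asymp T/\log^2T$ consecutive times.
2. Run (9) through the batches. For $g=1,\dots,G$, let $\bar\theta_g$ be the average of $\theta^{(b)}$ over $gL<b\le(g+1)L$.
3. Return
$$\hat D=\frac1G\sum_g\bar\theta_g,\qquad\hat\Gamma=\frac1{G^2}\sum_g\ell(\bar\theta_g-\hat D)\,\ell(\bar\theta_g-\hat D)^\top.$$

### 3.2 Tuning parameters and cost

The tuning constants $C_0,m,\lambda,\tau,\gamma$ depend only on $p,q,\bar K$ and the constants $M,\nu$ below. One takes $m$ large and $\lambda$ small, then $\tau$ large, and then $\gamma$ small. Algorithm 1 costs $O(TN^4+N^6)$ operations up to logarithms. Algorithm 2 costs $O(TN^2)$, because each $g_t$ has bounded rank.

## 4 Theoretical Analysis

### 4.1 Asymptotic normality and component selection

Fix $M>1$ and $\nu>6$.

**Assumption 1 (Process).** The process $(r_t,\Sigma_t)$ is strictly stationary, and:

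- (i) $\|u^\top r_t\|_{L^\nu}\le M$ for every unit vector $u$;
- (ii) $r_t$ is $\beta$-mixing with $\beta(h)\le MN^Me^{-h/M}$;
- (iii) $\Omega\succeq I/M$, and $\operatorname{Var}(\eta_t^\top Q\eta_t)\ge\|Q\|_F^2/M$ for every symmetric $Q$.

**Assumption 2 (Parameter space).** $a(1)\le M$, $b(1)\le1-1/M$, and $\|D_k\|_F^2\ge N/M$ for every $k$.

**Assumption 3 (Rank condition).** For all symmetric $Q_1,\dots,Q_p$,
$$\sum_{j\ge1}\Big\|\sum_{i=1}^p\Pi_{ij}^*(Q_i)\Big\|_F^2\ge\frac1M\sum_{i=1}^p\|Q_i\|_F^2.$$

The last part of Assumption 2 says that each component affects a positive fraction of the assets. It holds, for example, if the diagonal of each $D_k$ is bounded away from zero. Assumption 3 identifies the autoregressive side of (4). It is automatic when $q=0$. In the BEKK(1,1) model it holds if the smallest singular value of $A$ is at least $M^{-1/4}$, since $\Pi_{11}(X)=AXA^\top$.

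Assumption 1 follows from conditions on the parameters.

**Proposition 1 (Primitive conditions).** *Let $\eta_t=s_t\omega_t$, where $\omega_t$ is standard normal and $s_t>0$ is an independent scalar with $Es_t^2=1$. Put $\mu=\|\eta_{t,1}\|_{L^\nu}$. Suppose that, for some $c>0$, the eigenvalues of $\Omega$ lie in $[c,1/c]$, $\mu\le1/c$, and $\mu^2a(1)+b(1)\le1-c$. Then (1) has a solution satisfying Assumption 1 with $M$ independent of $N$.*

This covers Gaussian, Laplace and Student innovations, the last with more than $\nu$ degrees of freedom.

**Theorem 1 (Root-$T$ inference).** *The tuning constants can be chosen so that the following holds. Take any sequence of models satisfying Assumptions 1–3 with fixed $K_1,\dots,K_p$, and any sequence of unit vectors $u,v$. If $N\to\infty$ and $T\ge N\log^6T$, then:*

*(i) $\Pr(\hat K_i=K_i\text{ for all }i)\to1$.*

*(ii) There are random rotations $O$, not depending on $u,v$, such that*
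$$\|\hat D-D(O\otimes I_N)\|_F=O_p(N/\sqrt T).$$

*(iii) The eigenvalues of $T\hat\Gamma$ lie in $[c,C]$ with probability tending to one, and*
$$\hat\Gamma^{-1/2}\{\ell(\hat D)-O^\top\ell(D)\}\xrightarrow{d}\mathcal N(0,I_K).$$

The rotation plays the same role as in large factor models (Bai, 2003). For an ARCH model with one component per lag, it is only the unidentified sign of each matrix. Part (iii) then gives a confidence interval for every entry. In all cases the rotation cancels from the spillover test.

**Corollary 1 (Spillover test).** *Under the conditions of Theorem 1, the statistic $\ell(\hat D)^\top\hat\Gamma^{-1}\ell(\hat D)$ converges in law to $\chi_K^2$ if $\sigma(u,v)=0$, and diverges in probability if $\sqrt T\sigma(u,v)\to\infty$. In every case, $|\ell(\hat D)|=\sigma(u,v)+O_p(T^{-1/2})$.*

This follows from part (iii), because $|O^\top\ell(D)|=\sigma(u,v)$.

Our assumptions and those of Chen, Lin and Zhu (2025) are not nested. We drop sparsity and their padding assumption, and we allow GARCH terms. On the other hand, we need strong components, $\beta$-mixing, and more than six moments in all directions. In particular, Assumption 1(i) excludes a factor with diverging variance unless it is first scaled down. A known invertible linear transformation may be used for this purpose, since it preserves (1) and the directions $u,v$ are arbitrary.

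### 4.2 Necessity of the sample size

**Theorem 2 (Lower bound).** *Let $M$ be sufficiently large, depending on $\nu$. Consider the Gaussian models with $p=K=1$ and $q=0$ that satisfy Assumptions 1–3. Let $N,T\to\infty$, and let $\vartheta>0$ satisfy $\vartheta\log T\to0$ and $T\vartheta/\sqrt N\to0$. Then every test $\phi$ satisfies*
$$\sup_{\sigma(e_1,e_2)=0}E\phi+\sup_{\sigma(e_1,e_2)=\vartheta}E(1-\phi)\ge1-o(1).$$

If $T/N\to0$, one can take $\vartheta=T^{-1/2}\min\{(N/T)^{1/4},\log T\}$, for which $\sqrt T\vartheta\to\infty$. No procedure then has the properties in Corollary 1. The threshold for root-$T$ inference on a spillover therefore lies between $N$ and $N\log^6T$.

## 5 Conclusion and Discussion

A single spillover can be tested at the parametric rate in a dense BEKK-GARCH model with far fewer observations than parameters. Up to logarithms, the required sample size is the one at which the sample covariance matrix becomes invertible.

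Several questions remain open. The results are asymptotic, the tuning uses bounds on the model class, and we make no claim about efficiency or finite-sample performance. The logarithmic gap is not closed. When $q\ge1$, the theorem treats ARCH and GARCH transmission jointly, and separating them requires estimating the rotation. Weak components are not covered.

---

# Supplementary Material

Section A fixes notation, and Section B states the primary lemmas. Section C proves the main results, and Section D proves the lemmas. Section E records the known results that are used. Sections A, B and D assume the conditions of Theorem 1.

## A Notation and Auxiliary Definitions

Since $N\le T$, we have $T\beta(L)\to0$. By Lemma E.1 we may treat all blocks as pieces of independent stationary processes.

Assumption 1(i), with the inequalities of Minkowski and Hölder, gives for deterministic matrices $F,F'$
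$$\|Fr_t\|_{L^\nu}\le M\|F\|_F,\qquad\|FY_tF'^\top\|_{L^3}+\|FX_{ti}F'^\top\|_{L^3}\le C\|F\|_F\|F'\|_F.\tag{A.1}$$
The bound for $X_{ti}$ uses the summable weights in (6). Put $\Sigma_t^+=\Sigma_t+\Sigma_t'$. For symmetric $\mathcal F_{t-1}$-measurable $Q$, Assumption 1(iii) gives
$$E(\langle Q,E_t\rangle^2\mid\mathcal F_{t-1})\ge M^{-2}\operatorname{tr}(Q\Sigma_t^+Q)\ge M^{-3}\|Q\|_F^2.\tag{A.2}$$

The remaining definitions, and Lemmas B.5–B.7, are conditional on the first half of the sample and hold on the event of Lemma B.4.

Let $O$ be a rotation minimizing $|H-D(O\otimes I)|_2$, and rename $D(O\otimes I)$ as $D$. The first-order condition for this minimum says that $D\in\mathcal L$. Clearly $H\in\mathcal L$ too. Within each lag, the Gram matrices of the $D_k$ and of the $H_k$ are at least $cNI$.

By its construction, $V_t$ is a signed sum of boundedly many terms $hz^\top$. Here $h=N^{-1}w_tH_k\hat Fr$ for a lagged return $r$ of either copy, and $z\in\mathbb R^{KN}$ is $\tilde Fr$ placed in block $k$. For deterministic vectors $f$,
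$$|h|\le CN^{-1/2},\qquad\|f^\top h\|_{L^\nu}\le C|f|/N,\qquad\|f^\top z\|_{L^\nu}\le C|f|.\tag{A.3}$$

For $\Delta\in\mathbb R^{N\times KN}$, let $W(\Delta)$ be the $KN\times KN$ matrix whose $l$th block row is $E(Y_{t-i(l)}\Delta_l^\top V_t)$. Then, exactly,
$$Eg_t(D+\Delta)=-J\Delta-\Delta W(\Delta),\qquad J\Delta:=\Delta W(D)+DW(\Delta).\tag{A.4}$$
Define a seminorm by $[\Delta]^2=\sum E(a^\top\Delta_l^\top h)^2$. The sum runs over $l$, over $a\in\{r_{t-i(l)},r'_{t-i(l)}\}$, and over the vectors $h$ in $V_t$. We have
$$\|W(\Delta)\|_{\rm op}\le C[\Delta],\qquad[\Delta]\le C|\Delta|_1.\tag{A.5}$$
The first bound is Hölder's inequality applied to the terms $E\{a(a^\top\Delta_l^\top h)z^\top\}$. The second follows from (A.3) for rank-one $\Delta$, and then in general from the singular value decomposition.

Finally, set
$$\mathcal T=P(I-\gamma J)P,\qquad R=I-\gamma W(D),\qquad\zeta_b=\bar g_b(D).$$
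For deterministic $\Delta$, let $\varphi_b(\Delta)$ be $\bar g_b(D+\Delta)-\bar g_b(D)$ minus its expectation.

## B Primary Lemmas

Lemmas B.1–B.4 concern the pilot. Lemmas B.5 and B.6 control the iteration, and Lemma B.7 shows that its limit is nondegenerate.

**Lemma B.1.** *For linear maps $\Lambda_j$ on symmetric matrices with summable norms,*
$$E\Big\|\sum_{j\ge1}\Lambda_j(Y_{t-j})\Big\|_F^2\ge c\sum_j\|\Lambda_j\|_{\rm HS}^2,\qquad E\Big\|\sum_{i=1}^p\Lambda_i(X_{ti})\Big\|_F^2\ge c\sum_{i=1}^p\|\Lambda_i\|_{\rm HS}^2.$$

**Lemma B.2 (Padding).** *Let $\Phi$ have factors $F=(F_1,\dots,F_\kappa)$, possibly zero, and weight at most $C_0$. Then $\hat F={\rm Pad}(\hat\Phi,\kappa)$ satisfies*
$$\min_{O\text{ orthogonal}}\|\hat F-F(O\otimes I)\|_F^2\le4\kappa\,(2\|\hat\Phi-\Phi\|_{\rm HS}+C_0).$$

**Lemma B.3 (Trimmed means).** *Let $S_1,S_2$ be functions of a window with at most $T^C$ rows. Suppose that, uniformly over unit $x$, the variables $N^{-1/2}\|S_k\|_{\rm op}$ and $|S_k^\top x|$ are bounded in $L^2$ for $k=1$ and in $L^3$ for $k=2$. With probability at least $1-1/T$, the trimmed mean is within $o(1)$ of $ES_1S_2^\top$ in operator norm.*

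**Lemma B.4 (Pilot).** *On an event of probability tending to one:*

*(a) $\hat K_i=K_i$ for all $i$, and $\min_O|H-D(O\otimes I)|_2=o(1)$;*

*(b) $\sup_{|u|=1}N^{-1}E|(Z_{ti}-X_{ti})^\top u|^2\le C(\varrho^m+\lambda)+o(1)$, where the expectation is over fresh data and $C,\varrho$ do not depend on $m,\lambda$;*

*(c) the operator norms of the $\tilde F_{ijk}$ are bounded by a constant depending on $m,\lambda$.*

**Lemma B.5 (Propagation).** *For suitable tuning constants, $|\mathcal T\Delta|_2\le\varrho|\Delta|_2$ and $\|R\|_{\rm op}\le\varrho$. Moreover, for all $\Delta$ and $j\ge0$,*
$$\|\mathcal T^jP\Delta-\Delta R^j\|_{\rm op}\le C\varrho^j|\Delta|_1.$$
*In particular, $[\mathcal T^jP\Delta]\le C\varrho^j|\Delta|_1$.*

**Lemma B.6 (Noise).** *For unit $u\in\mathbb R^N$ and $x\in\mathbb R^{KN}$, let $\mathsf s(\Delta)$ be any one of $[\Delta]$, $N^{-1/2}|\Delta^\top u|$ and $|u^\top\Delta x|$. Then, for deterministic $\Delta$ with $|\Delta|_2\le1$,*
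$$\|\mathsf s(\mathcal T^jP\zeta_b)\|_{L^{\nu/3}}\le\frac{C\varrho^j}{\sqrt n},\qquad\|\mathsf s(\mathcal T^jP\varphi_b(\Delta))\|_{L^2}\le C\varrho^j\sqrt{\frac{\log T}n}\,\big(|\Delta^\top u|+|\Delta|_2\big).$$

**Lemma B.7 (Nondegeneracy).** *Let $\mathcal G=\gamma\sum_{j\ge0}\mathcal T^jP$ and $\psi_b=\ell(\mathcal G\zeta_b)$. Then $n\operatorname{Cov}(\psi_b)\succeq cI_K$.*

## C Proofs of Main Results

**Proof of Theorem 1.** Part (i) is Lemma B.4(a). From now on we condition as in Section A. All bounds are uniform on the conditioning event.

*Step 1: localization.* By (9) and (A.4), the errors $\Delta^{(b)}=\theta^{(b)}-D\in\mathcal L$ satisfy
$$\Delta^{(b)}=\mathcal T\Delta^{(b-1)}+\gamma P\Big[\zeta_b+\chi_{b-1}\big\{\varphi_b(\Delta^{(b-1)})-\Delta^{(b-1)}W(\Delta^{(b-1)})\big\}\Big]\tag{C.1}$$
with $\chi_b\equiv1$. We study instead the recursion with $\chi_b=1\{|\Delta^{(b)}|_2\le\delta\}$, for a small constant $\delta$.

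Batch $b$ is independent of $\Delta^{(b-1)}$. Averaging the squared row bounds of Lemma B.6 over an orthonormal basis of vectors $u$ gives
$$E\big|P\{\zeta_b+\chi_{b-1}\varphi_b(\Delta^{(b-1)})\}\big|_2^2\le CN\log T/n.$$
The sum of these bounds over all batches is $O(N\log^5T/T)=o(1)$. With probability tending to one, all these noise terms are therefore $o(1)$ simultaneously.

On that event, if $|\Delta^{(b-1)}|_2\le\delta$, then (A.5) gives $|\Delta^{(b)}|_2\le\varrho\delta+C\delta^2+o(1)\le\delta$. Since $|\Delta^{(0)}|_2=o(1)$, the two recursions agree throughout.

*Step 2: two error sizes.* Put
$$x_b=\sup_{|u|=1}\|\Delta^{(b)\top}u\|_{L^2},\qquad y_b=\|[\Delta^{(b)}]\|_{L^2}.$$
Note that $E|\Delta^{(b)}|_2^2\le x_b^2$ and $\|\Delta^{(0)}\|_{\rm op}\le C$. For $Q=\Delta W(\Delta)$, Lemma B.5 and (A.5) give
$$|(\mathcal T^jPQ)^\top u|\le C\varrho^j(|\Delta^\top u|+|\Delta|_2)[\Delta],\qquad[\mathcal T^jPQ]+|\mathcal T^jPQ|_2\le C\varrho^j|\Delta|_2[\Delta].\tag{C.2}$$
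Unroll (C.1), and use Lemma B.6, (C.2) and $\chi_b[\Delta^{(b)}]\le C\delta$. This yields
$$x_b\le C\varrho^b+C\sum_{j=1}^b\varrho^{b-j}\Big\{\sqrt{N/n}+\big(\sqrt{N\log T/n}+\delta\big)x_{j-1}\Big\},$$
$$y_b\le C\varrho^b+C\sum_{j=1}^b\varrho^{b-j}\Big\{\sqrt{\log T/n}\,(1+x_{j-1})+\delta y_{j-1}\Big\}.$$
Let $\varrho_1=(1+\varrho)/2$. For small $\delta$, induction on $b$ gives
$$x_b\le C\big(\varrho_1^b+\sqrt{N/n}\big),\qquad y_b\le C\big(\varrho_1^b+\sqrt{\log T/n}\big).\tag{C.3}$$

*Step 3: linearization.* Let $\Delta_{\rm lin}^{(b)}=\gamma\sum_{j\le b}\mathcal T^{b-j}P\zeta_j$. By Lemma B.6, (C.2), (C.3) and Cauchy–Schwarz,
$$E|\ell(\Delta^{(b)}-\Delta^{(b)}_{\rm lin})|\le C\varrho^b+C\sum_{j=1}^b\varrho^{b-j}x_{j-1}\Big(\sqrt{\tfrac{\log T}n}+y_{j-1}\Big)\le C\varrho_1^b+\frac{C\sqrt{N\log T}}n.$$
For $b>L$ this is $O((T\log T)^{-1/2})$, because $n\asymp T/\log^2T$ and $N\le T/\log^6T$.

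The same bound holds for $N^{-1/2}E|\Delta^{(b)}-\Delta^{(b)}_{\rm lin}|_2$. The $\zeta_j$ are independent and centered. By Lemma B.6, the average of $\Delta^{(b)}_{\rm lin}$ over $b>L$ therefore has mean squared $|\cdot|_2$ norm at most $CN/(GLn)\le CN/T$. This proves (ii).

*Step 4: the limit law.* Let $\bar\psi_g$ be the average of $\psi_j$ over group $g$. Consider the sums of $\ell(\Delta_{\rm lin}^{(b)})$ and of $\psi_j$ over this group. They differ by the terms $\pm\gamma\ell(\mathcal T^iP\zeta_j)$ for which exactly one of $j$ and $i+j$ lies in the group. For each $i$ there are at most $2i$ such $j$, so the difference has $L^2$ norm at most $C/\sqrt n$.

Since $G/L\to0$, we have $1/(L\sqrt n)=o(T^{-1/2})$. Together with Step 3, this gives
$$\ell(\bar\theta_g-D)=\bar\psi_g+\epsilon_g,\qquad\max_gE|\epsilon_g|=o(T^{-1/2}).$$
The vectors $\sqrt n\psi_j$ are i.i.d. and centered, with bounded moments of order $\nu/3>2$. By Lemma B.7, the matrix $\Gamma=\operatorname{Cov}(\psi_1)/(GL)$ has eigenvalues of exact order $1/T$. Lyapunov's theorem gives
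$$\Gamma^{-1/2}\ell(\hat D-D)\xrightarrow{d}\mathcal N(0,I_K).$$

The $G$ vectors $\sqrt{Ln}\,\bar\psi_g$ are also i.i.d., and have bounded moments of order $\nu/3$ by Lemma E.2. Their sample covariance is therefore consistent. In addition,
$$G^{-2}\sum_g|\epsilon_g|^2\le\Big(G^{-1}\sum_g|\epsilon_g|\Big)^2=o_p(1/T).$$
Cauchy–Schwarz controls the cross terms, so $\hat\Gamma=\Gamma+o_p(1/T)$. Undoing the renaming of $D$ replaces $\ell(D)$ by $O^\top\ell(D)$ and proves (iii). ∎

**Proof of Proposition 1.** Let $F$ run over the factors in (5), with lag $j(F)$. Then $\mu^2\sum_F\|F\|_{\rm op}^2\le\mu^2a(1)/\{1-b(1)\}\le1-c$. With independent standard normal scalars $\xi_{tF}$, consider
$$r_t=s_t\Big(\bar\Omega^{1/2}\omega_t+\sum_F\xi_{tF}Fr_{t-j(F)}\Big).\tag{C.4}$$
Given the past, the right side has the law of $\Sigma_t^{1/2}\eta_t$. Its projection on a unit vector thus has squared $L^\nu$ norm at most
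$$\mu^2\|\bar\Omega\|_{\rm op}+(1-c)\sup_{|v|=1}\|v^\top r_0\|_{L^\nu}^2.$$
The same calculation without the intercept shows that (C.4) is a contraction on causal stationary processes, in the norm $\sup_v\|v^\top r_0\|_{L^\nu}$. Its fixed point solves (1) and satisfies (i). For (iii), conditioning on $s_t$ gives $\operatorname{Var}(\eta_t^\top Q\eta_t)\ge2Es_t^4\|Q\|_F^2\ge2\|Q\|_F^2$.

For (ii), let $\tilde r$ have an independent past up to time $0$ and share the noise of $r$ at times $1,\dots,h-1$. The differences $d_t=r_t-\tilde r_t$ satisfy $E|d_t|^2\le CN$ for $t\le0$, and
$$E|d_t|^2\le\sum_F\|F\|_{\rm op}^2E|d_{t-j(F)}|^2\qquad(1\le t<h).$$
The lag weights are $O(\varrho_0^j)$ for some $\varrho_0<1$, and their sum is at most $1-c$. Choose $\varrho\in(\varrho_0,1)$ with $\sum_F\|F\|_{\rm op}^2\varrho^{-j(F)}\le1$. Induction gives $E|d_t|^2\le CN\varrho^t$ for all $t<h$.

Now condition on both histories before time $h$. By the chain rule, and by convexity in the mixing variables $(s_t,\xi_{tF})$, the Kullback–Leibler divergence between the laws of the two futures is at most
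$$C\sum_{t\ge h}\ \sum_{F:\,t-j(F)<h}|Fd_{t-j(F)}|^2.$$
Its mean is at most $CN\varrho^h$. Since $\tilde r$ is a stationary copy independent of $(r_t)_{t\le0}$, Pinsker's inequality gives $\beta(h)\le C\sqrt N\varrho^{h/2}$. ∎

**Proof of Theorem 2.** Write $r_t=(r_{t,1},r_{t,2},f_t,f_t^\circ)$, where $f_t$ has dimension $d=\lfloor N/2\rfloor$. Let $A$ be block diagonal, equal to $I/(2\mu)$ on the coordinates $f^\circ$, with $\mu$ the $L^\nu$ norm of a standard normal variable. In the other block, only the first row is nonzero.

Let $\pi$ be uniform on $\{\pm d^{-1/2}\}^d$, and consider two families:

- *Null:* $(Ar_t)_1=\sqrt{\vartheta(1-\vartheta)}\,\pi^\top f_t$, and $\Omega=I$.
- *Alternative:* $(Ar_t)_1=\vartheta r_{t,2}-\sqrt\vartheta\,\pi^\top f_t$, and $\Omega=I$ except that $\operatorname{Cov}(f_t,r_{t,2})=\sqrt\vartheta\,\pi$.

By Proposition 1, all these models eventually satisfy the assumptions. Their intensities are $0$ and $\vartheta$, respectively. In both families, $(Ar_t)_1$ has variance $\vartheta(1-\vartheta)$ and is uncorrelated with $r_{t,2}$. Its covariance with $f_t$ is a multiple of $\pi$ of length at most $\sqrt\vartheta$.

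Use the representation $r_t=\Omega^{1/2}\omega_t+\xi_tAr_{t-1}$ from (C.4), and reveal all the $\xi_t$. Given these, $f^\circ$ carries no information. The rest of the sample is a function of the independent Gaussian vectors
$$\Big(r_{t,1}\{1+\xi_t^2\vartheta(1-\vartheta)\}^{-1/2},\ r_{t-1,2},\ f_{t-1}\Big),\qquad1\le t\le T+1.$$
In either family their covariances have the form
$$\begin{pmatrix}I_2&c_t\pi^\top\\\pi c_t^\top&I_d\end{pmatrix},\qquad|c_t|^2\le\vartheta(1+\xi_t^2),$$
where $c_t$ does not depend on $\pi$. Since $\vartheta\log T\to0$, with probability tending to one we have $\max_t|c_t|^2\le1/2$ and $\sum_t|c_t|^2\le4T\vartheta$.

For centered Gaussian densities $p_1,p_2$ with covariances $I+Q_1$ and $I+Q_2$, where $\|Q_k\|_{\rm op}<1$, and the standard normal density $p_0$, one has $\int p_1p_2/p_0=\det(I-Q_1Q_2)^{-1/2}$. Let $\pi'$ be an independent copy of $\pi$. The chi-square divergence of either mixture from the standard normal law then satisfies
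$$1+\chi^2=E\prod_t(1-|c_t|^2\pi^\top\pi')^{-1}\le E\exp(8T\vartheta|\pi^\top\pi'|).$$
This tends to one, because $\sqrt d\,\pi^\top\pi'$ is uniformly sub-Gaussian and $T\vartheta/\sqrt d\to0$. The two mixtures are therefore at total variation distance $o(1)$, which proves the claim. ∎

## D Proofs of Primary Lemmas

**Proof of Lemma B.1.** Let $f=\sum_j\langle Q_j,Y_{t-j}\rangle$ with symmetric $Q_j$, and define $\tilde Q_j=Q_j+\sum_{l<j}\Phi_{j-l}^*(\tilde Q_l)$. By (5), $Y_s=\sum_l\Phi_l(Y_{s-l})+E_s$. Successive substitution writes $f$ as $\sum_{j\le h}\langle\tilde Q_j,E_{t-j}\rangle$ plus an $\mathcal F_{t-h-1}$-measurable variable. These terms are orthogonal, so (A.2) gives $Ef^2\ge c\sum_j\|\tilde Q_j\|_F^2$.

The norm of $\Phi_j^*$, acting on matrices with the Frobenius norm, is at most the weight of $\Phi_j$. Young's convolution inequality therefore gives $\sum\|Q_j\|_F^2\le C\sum\|\tilde Q_j\|_F^2$. Hence $Ef^2\ge c\sum\|Q_j\|_F^2$.

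By (6) and Assumption 3, it follows that $E(\sum_i\langle Q_i,X_{ti}\rangle)^2\ge c\sum_i\|Q_i\|_F^2$ as well. In both inequalities, take $Q_j=\Lambda_j^*(e)$ and sum over an orthonormal basis of symmetric matrices $e$. ∎

**Proof of Lemma B.2.** Let $\Theta=\sum_k\operatorname{vec}F_k\operatorname{vec}^\top F_k$ and $e=2\|\hat\Phi-\Phi\|_{\rm HS}+C_0$. By (7), $\|\mathcal R(\hat\Phi)-\Theta\|_{\rm op}\le e$. By Weyl's inequality, the discarded eigenvalues lie in $[-e,e]$. The retained positive part $\hat\Theta$ thus satisfies $\|\hat\Theta-\Theta\|_{\rm op}\le2e$. Their difference has rank at most $2\kappa$, so $\|\hat\Theta-\Theta\|_*\le4\kappa e$.

Before capping, the minimum in the lemma equals
$$\operatorname{tr}\hat\Theta+\operatorname{tr}\Theta-2\|\Theta^{1/2}\hat\Theta^{1/2}\|_*\le\|\hat\Theta^{1/2}-\Theta^{1/2}\|_F^2\le4\kappa e,$$
by Lemma E.3. Capping is the Frobenius projection onto the operator-norm ball of radius $C_0^{1/2}$. By Cauchy–Schwarz, this ball contains every rotated factor. Capping therefore cannot increase the error. ∎

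**Proof of Lemma B.3.** Trimming occurs with probability $O(G^{-2})$. By Hölder's inequality with exponents $2,3,6$, it changes the mean by $O(G^{-1/3})$ in operator norm.

The trimmed summands have norm at most $G^2N$, and both of their second moment matrices have norm at most $CG^2N$. A part contains $n_0\ge cT/\log^2T\ge cN\log^4T$ windows. Hence $G^2N\log T/n_0\to0$, and Lemma E.2 finishes the proof. ∎

**Proof of Lemma B.4.**

*Long autoregression.* On the feasible set, (A.1) gives $\|\sum_j\Theta_j\{Y_{t-q-j}\}\|_{L^3}\le CN$ and $\|e\|_{L^3}\le CN$. The second derivative of the risk along any feasible segment is therefore bounded.

For $\|F\|_F=1$, we have $S_1^\top\operatorname{vec}F=eFa/N$ and $S_2^\top\operatorname{vec}F=Fa$. Also $\|S_1\|_{\rm op}\le|a|\|e\|_F/N$ and $\|S_2\|_{\rm op}=|a|$. Thus Lemma B.3 applies at each step, conditionally on the earlier parts. By a union bound, every gradient block is estimated with operator error $o(1/N)$.

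Each linear minimization is consequently accurate to $o(1)$. With $\alpha_s=2/(s+2)$, convexity shows that the excess risks satisfy
$$\varepsilon_{s+1}\le(1-\alpha_s)\varepsilon_s+o(1)\alpha_s+C\alpha_s^2.$$
Induction gives $\varepsilon_G\le C/G+o(1)$.

Up to an additive constant, the risk equals $N^{-2}E\|X_{ti}-\sum_j\Theta_j\{Y_{t-q-j}\}\|_F^2$. The true maps truncated at lag $L$ are feasible and make this quantity $o(1)$. Lemma B.1 now yields
$$\sum_{j\le L}\|\hat\Pi_{ij}-\Pi_{ij}\|_{\rm HS}^2=o(N^2),\qquad0\le i\le p.\tag{D.1}$$

*Components.* By (4), $X_{t0}=\sum_i\Psi_i(X_{ti})$. Lemma B.1 allows us to equate coefficients, so $\Pi_0=\Psi\Pi$ for the true block operators. By Assumption 3 and the decay of the weights, $\Pi$ eventually has full row rank with singular values at least $1/(2\sqrt M)$.

Mirsky's inequality then gives $\|\tilde\Pi-\hat\Pi\|_{\rm HS}\le\|\Pi-\hat\Pi\|_{\rm HS}$. Since $\tilde\Pi\tilde\Pi^\dagger=I$,
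$$\hat\Psi-\Psi=\{\hat\Pi_0-\Pi_0+\Psi(\Pi-\tilde\Pi)\}\tilde\Pi^\dagger,$$
which has Hilbert–Schmidt norm $o(N)$ by (D.1).

By (7) and Weyl's inequality, $\mathcal R(\hat\Psi_i)$ has $K_i$ eigenvalues above $N/M-o(N)$, and all its other eigenvalues are $o(N)$. Together with Lemma B.2, this proves (a).

*Instruments.* By (D.1) and Lemma B.2, for $j\le m$ the map $\Pi_{ij}$ has factors $F_{ijk}$ with $|\hat F_{ijk}-F_{ijk}|_2=o(1)$. These satisfy $\sum_{j,k}|F_{ijk}^\top u|^2\le C_0$, since this sum is unchanged by orthogonal mixing of the factors.

Let $F^\circ$ be the ridge coefficient computed with population moments. Because $S$ is $\mathcal F_{t-q-1}$-measurable, the vector $F^{\circ\top}u$ minimizes
$$f\mapsto E|N^{-1/2}X_{ti}u-S^\top f|^2+\lambda|f|^2.$$
Evaluate this at $f=(F_{ijk}^\top u)_{j,k}$. The residual is
$$N^{-1/2}\sum_{j\le m,\,k}(F_{ijk}-\hat F_{ijk})Y_{t-q-j}F_{ijk}^\top u+N^{-1/2}\sum_{j>m}\Pi_{ij}(Y_{t-q-j})u.$$
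By (A.1), its $L^2$ norm is at most $o(1)+C\varrho^m$. This proves (b) with $F^\circ$ in place of $\tilde F$.

Again by (A.1), both moment matrices in the ridge formula are bounded and satisfy the conditions of Lemma B.3. Hence $\|F^\circ\|_{\rm op}$ is bounded and $\|\tilde F-F^\circ\|_{\rm op}=o(1)$. This gives (b) and (c). ∎

**Proof of Lemma B.5.**

*Step 1: $J$ is coercive on $\mathcal L$.* Let $\Delta\in\mathcal L$ with $|\Delta|_2=1$, and put
$$\Xi=\sum_k\Delta_kX_{t,i(k)}D_k^\top,\qquad\tilde\Xi=\sum_k\Delta_kZ_{t,i(k)}H_k^\top.$$
Since $V_t$ is $\mathcal F_{t-q-1}$-measurable,
$$N^{-1}\langle\Delta,J\Delta\rangle=N^{-2}E\{w_t\langle\Xi+\Xi^\top,\tilde\Xi\rangle\}.\tag{D.2}$$

Fix a lag $i$, and let $k,l$ range over its components. Write $\delta_k=\operatorname{vec}\Delta_k$, $d_k=\operatorname{vec}D_k$ and $\Theta=\sum_k(\delta_kd_k^\top+d_k\delta_k^\top)$. Then
$$\|\Theta\|_F^2=2\sum_{k,l}(\delta_k^\top\delta_l)(d_k^\top d_l)+2\sum_{k,l}(\delta_k^\top d_l)(\delta_l^\top d_k).$$
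The first sum is at least $cN\sum|\delta_k|^2$. The matrix $(\langle\Delta_k,H_l\rangle)$ is symmetric and $|H-D|_2=o(1)$, so the second sum is at least $-o(N)\sum|\delta_k|^2$.

Let $\Lambda_i(X)=\sum_k(\Delta_kXD_k^\top+D_kX\Delta_k^\top)$. Polarizing (7) shows that $\|\mathcal R(\Lambda_i)-\Theta\|_{\rm op}\le C(\sum|\delta_k|^2)^{1/2}$. As $\Theta$ has rank at most $2K$, for large $N$ we obtain
$$2\|\Lambda_i\|_{\rm HS}\ge\|\mathcal R(\Lambda_i)\|_{\rm op}\ge c\Big(N\sum|\delta_k|^2\Big)^{1/2}.$$
Summing over lags and applying Lemma B.1 gives $E\|\Xi+\Xi^\top\|_F^2\ge cN^2$.

Next, (A.1) gives $\|\Xi\|_{L^3}\le CN$. Write
$$\tilde\Xi-\Xi=\sum_k\Delta_k(Z_{t,i(k)}-X_{t,i(k)})H_k^\top+\sum_k\Delta_kX_{t,i(k)}(H_k-D_k)^\top.$$
Apply Lemma B.4(b) to each row of $\Delta_k$ in the first sum, and (A.1) to the second. This gives $\|\tilde\Xi-\Xi\|_{L^2}\le\{C(\varrho^m+\lambda)^{1/2}+o(1)\}N$.

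Finally, $\Pr(w_t=0)\le Cm/\tau$ and $\langle\Xi+\Xi^\top,\Xi\rangle=\|\Xi+\Xi^\top\|_F^2/2$. Hence (D.2) is at least
$$c-C(\varrho^m+\lambda)^{1/2}-C(m/\tau)^{1/3}-o(1),$$
with constants that do not depend on $m,\lambda,\tau$. Choose these three so that the bound exceeds some $c_1>0$. From now on, constants may depend on them.

*Step 2: contraction.* Call a linear map $\mathcal K$ *smoothing* if $\|\mathcal K\Delta\|_{\rm op}\le C|\Delta|_1$. By (A.5), the map $\Delta\mapsto DW(\Delta)$ is smoothing and $\|W(D)\|_{\rm op}\le C$. In particular, $J$ is bounded in $|\cdot|_2$.

The map $I-P$ is also smoothing. Indeed, $\mathcal L^\perp$ is spanned by the matrices with $H_l$ in block $k$ and $-H_k$ in block $l$, for $k<l$ of the same lag. These have bounded operator norms and Gram matrix at least $cNI$. Their inner products with $\Delta$ are at most $C\|\Delta\|_*$.

For unit $u,x$, take $\Delta=\sqrt Nux^\top$, so that $|\Delta|_2=1$ and $|\Delta|_1=N^{-1/2}$. The two smoothing properties and Step 1 give
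$$x^\top W(D)x=N^{-1}\langle P\Delta,JP\Delta\rangle+O(N^{-1/2})\ge c_1/2.$$
Thus $J$ on $\mathcal L$ and $W(D)$ on $\mathbb R^{KN}$ are both bounded and coercive. For small $\gamma$, both $\mathcal T$ and $R$ are contractions.

*Step 3: powers of $\mathcal T$.* Let $\mathcal M\Delta=\Delta R$. Composing a smoothing map, on either side, with $\mathcal M$ or with another smoothing map gives a smoothing map. Hence $\mathcal K=\mathcal T-\mathcal M$ is smoothing. We use both identities
$$\mathcal T^j-\mathcal M^j=\sum_{i<j}\mathcal T^{j-1-i}\mathcal K\mathcal M^i=\sum_{i<j}\mathcal M^{j-1-i}\mathcal K\mathcal T^i.$$
The first gives $|\mathcal T^j\Delta-\Delta R^j|_2\le Cj\varrho^j|\Delta|_1$, and so $|\mathcal T^j\Delta|_1\le C(j+1)\varrho^j|\Delta|_1$. Inserting this in the second gives
$$\|\mathcal T^j\Delta-\Delta R^j\|_{\rm op}\le Cj^2\varrho^j|\Delta|_1.$$
Enlarging $\varrho$ absorbs $j^2$. For $j\ge1$ we have $\mathcal T^jP=\mathcal T^j$, and the case $j=0$ is the smoothing property of $I-P$. The last assertion follows from (A.5). ∎

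**Proof of Lemma B.6.** Consider $\Upsilon=(Fa)(a^\top F'^\top h)z^\top$, where $a$ is a return of either copy and $h,z$ are as in (A.3). By (A.1) and (A.3), the six quantities
$$u^\top Fa,\qquad Fa,\qquad a^\top F'^\top h,\qquad z,\qquad z^\top R^j,\qquad z^\top R^jx$$
have $L^\nu$ norms bounded, respectively, by constant multiples of
$$|F^\top u|,\qquad\sqrt N|F|_2,\qquad|F'|_2,\qquad\sqrt N,\qquad\varrho^j\sqrt N,\qquad\varrho^j.$$
Since $\Upsilon$ has rank one, $|\Upsilon|_1=|Fa|\,|a^\top F'^\top h|\,|z|/N$. Lemma B.5 and Hölder's inequality now give, for each of the three seminorms,
$$\|\mathsf s(\mathcal T^jP\Upsilon)\|_{L^{\nu/3}}\le C\varrho^j(|F^\top u|+|F|_2)|F'|_2.\tag{D.3}$$
Each seminorm is the norm of a linear image in a Hilbert space, so the Hilbert space inequalities of Section E apply.

The score $g_t(D)$ is a signed sum of boundedly many such terms, with $F=F'\in\{I,D_l\}$. By (4), its sum over $t$ splits into $q+1$ martingales. Burkholder's inequality proves the first bound.

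The difference $g_t(D+\Delta)-g_t(D)$ consists of terms with $(F,F')$ equal to $(\Delta_l,D_l)$, $(D_l,\Delta_l)$ or $(\Delta_l,\Delta_l)$. For these, (D.3) is at most $C\varrho^j(|\Delta^\top u|+|\Delta|_2)$. Each difference depends on boundedly many consecutive observations of the two copies. By Assumption 1(ii),
$$\sum_h\min\{1,2\beta(h)\}^{1-6/\nu}\le C\log T.$$
The covariance inequality in Lemma E.1 proves the second bound. ∎

**Proof of Lemma B.7.** Fix a unit vector $\alpha\in\mathbb R^K$ and index the batch by $1\le t\le n$. Define symmetric matrices $Q_t$ by
$$\langle Q_t,U\rangle=\alpha^\top\ell(\mathcal G(UV_t))\quad\text{for all symmetric }U,$$
and set $Q_t=0$ outside the batch. Each $Q_t$ is bounded and $\mathcal F_{t-q-1}$-measurable. By (4),
$$n\alpha^\top\psi_b=\sum_t\langle\tilde Q_t,E_t\rangle,\qquad\tilde Q_t=Q_t-\sum_{i,k}B_{ik}^\top Q_{t+i}B_{ik},$$
and $\tilde Q_t$ is $\mathcal F_{t-1}$-measurable.

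Put $\|Q\|_\Sigma^2=\sum_tE\operatorname{tr}(Q_t\Sigma_t^+Q_t)$. By (1), $\sum_{i,k}B_{ik}\Sigma_{t-i}^+B_{ik}^\top\preceq\Sigma_t^+$. Cauchy–Schwarz therefore gives
$$\|Q-\tilde Q\|_\Sigma^2\le b(1)\sum_{t,i,k}E\operatorname{tr}(Q_{t+i}B_{ik}\Sigma_t^+B_{ik}^\top Q_{t+i})\le b(1)\|Q\|_\Sigma^2.$$
By (A.2), $b(1)\le1-1/M$ and stationarity,
$$\operatorname{Var}(n\alpha^\top\psi_b)\ge c\|\tilde Q\|_\Sigma^2\ge c'\|Q\|_\Sigma^2=c'nE\operatorname{tr}(Q_1\Sigma_1^+Q_1).\tag{D.4}$$

It remains to bound the last expectation from below. Let $\Delta=P(\alpha_1uv^\top,\dots,\alpha_Kuv^\top)$. Then $\|\Delta\|_F\le1$, and Lemma B.5 with $j=0$ gives $\alpha^\top\ell(\Delta)=1+O(1/N)$. On $\mathcal L$ we have $\gamma PJ=I-\mathcal T$, so $\mathcal GJ\Delta=\Delta$. For $t$ in the batch, it follows that
$$\tfrac12\le\alpha^\top\ell(\mathcal GJ\Delta)=2\sum_kE\langle Q_t,\Delta_kY_{t-i(k)}D_k^\top\rangle\le C\Big(\sum_{k,a}E|Q_tD_ka|^2\Big)^{1/2},$$
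where $a\in\{r_{t-i(k)},r'_{t-i(k)}\}$. The last step uses Cauchy–Schwarz and (A.1).

By (1) and (2),
$$\sum_{k,a}E(D_kaa^\top D_k^\top\mid\mathcal F_{t-q-1})=E(\Sigma_t^+\mid\mathcal F_{t-q-1})-2\Omega.$$
Hence $E\operatorname{tr}(Q_t\Sigma_t^+Q_t)\ge c$, and (D.4) completes the proof. ∎

## E Technical Lemmas

**Lemma E.1 (Consequences of Berbee's coupling, 1979).** *The joint law of $k$ blocks of a $\beta$-mixing process, separated by gaps of length $L$, is within $k\beta(L)$ in total variation of the product of their laws. If centered Hilbert-valued variables $X,X'$ have dependence coefficient $\beta$ and $s>2$, then*
$$|E\langle X,X'\rangle|\le2\beta^{1-2/s}\|X\|_{L^s}\|X'\|_{L^s}.$$

**Lemma E.2 (Matrix Bernstein and Burkholder inequalities).** *Let $X_1,\dots,X_n$ be i.i.d. $d_1\times d_2$ matrices with $\|X_1\|_{\rm op}\le B$ and $\|EX_1X_1^\top\|_{\rm op}\vee\|EX_1^\top X_1\|_{\rm op}\le v$. Put $x=\log\{(d_1+d_2)/\delta\}$. With probability at least $1-\delta$ (Tropp, 2012),*
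$$\Big\|n^{-1}\sum_tX_t-EX_1\Big\|_{\rm op}\le C\big(\sqrt{vx/n}+Bx/n\big).$$
*For Hilbert-valued martingale differences $d_t$ and $s\ge2$, $\|\sum_td_t\|_{L^s}\le C_s(\sum_t\|d_t\|_{L^s}^2)^{1/2}$.*

**Lemma E.3 (Matrix perturbation; Bhatia, 1997; Powers and Størmer, 1970).** *Corresponding ordered eigenvalues of symmetric matrices $X,X'$ differ by at most $\|X-X'\|_{\rm op}$ (Weyl). The ordered singular value vectors of any $X,X'$ of equal size are within Euclidean distance $\|X-X'\|_F$ (Mirsky). For positive semidefinite $X,X'$, one has $\|X^{1/2}-X'^{1/2}\|_F^2\le\|X-X'\|_*$.*
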